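# A Symmetric Adjoint Broyden Method with a Dimension-Free Global Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and Li proved that their symmetric adjoint Broyden method converges globally and superlinearly for symmetric equations $F(x)=0$ whose Jacobian is Lipschitz continuous and nonsingular on a bounded level set. We replace the line search by a search that moves two points, and we orthogonalize the update directions. Let $F$ be a $C^1$ symmetric system with a bounded level set. The new method converges to a solution if $F$ is locally injective on that set, and it converges Q-superlinearly if the Jacobian at the limit is nonsingular. If the singular values of the Jacobian on the level set lie in $[\mu,M]$ with $\mu>0$, then, suitably initialized, it reduces the residual by a factor $\varepsilon$ within $O(\kappa^2\log(2\kappa/\varepsilon))$ evaluations, where $\kappa=O(M/\mu)$. This bound needs no monotonicity and involves neither the dimension nor a modulus of continuity of the Jacobian. Examples show that damped Newton, Levenberg–Marquardt and the original method have no such bound.

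**Key words:** *symmetric nonlinear equations, adjoint Broyden update, global linear convergence, superlinear convergence, evaluation complexity*

**Mathematics Subject Classification:** *65H10, 65K05, 90C53*

## 1 Introduction

We consider the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable and $F'(x)$ is symmetric for every $x$. Thus $F=\nabla f$ for some function $f$, which we use only in proofs. The Jacobian may be indefinite. An *evaluation* is the computation of one vector $F(x)$ or $F'(x)\sigma$. Norms are Euclidean or spectral.

Li and Fukushima [9] gave a globally and superlinearly convergent BFGS method for symmetric systems. Building on the adjoint Broyden methods of [17], Cao and Li [2] introduced a symmetric update that can be written as

$$B^+=J+\Pi(B-J)\Pi,\qquad \Pi=I-\frac{\sigma\sigma^T}{\sigma^T\sigma}. \tag{1.2}$$

Here $J$ is the Jacobian at the new iterate, and it enters only through $J\sigma$. They proved global and superlinear convergence when $F'$ is Lipschitz continuous and nonsingular on a bounded level set [2, Theorems 3.6 and 3.8]. These theorems do not bound the work needed to reach a given accuracy.

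Quantitative results for (1.1) are mainly of three kinds.

(i) *Local rates.* These include the R-order of an adjoint Broyden method [4] and explicit rates for Broyden's methods [10].

(ii) *Global rates under monotonicity,* such as those of Jiang and Mokhtari [6].

(iii) *Global rates that use a Lipschitz constant $L$ of $F'$.* If $\|F'(x)^{-1}\|\le1/\mu$, Nesterov's modified Gauss–Newton method [15] reaches its quadratic phase after $O(1+H)$ Jacobians, where
$$H=L\|F(x_0)\|/\mu^2 .$$
The linear rate of gradient descent on $\|F\|^2$ in [1] and the Levenberg–Marquardt bounds in [11, 12] also deteriorate polynomially with $L$. Lower bounds and matching Gauss–Newton methods for general systems are studied in [19].

We show that for symmetric systems the dependence on $L$ can be removed. We keep the update (1.2) and the unit-step test of [2], replace the line search, and orthogonalize the update directions. For a bounded level set we prove the following.

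- **Weaker hypotheses (Theorem 3.4).** Global convergence needs only local injectivity of $F$ on the level set. Superlinear convergence needs, in addition, only a nonsingular Jacobian at the limit.
- **A global linear rate (Theorem 3.5, the main result).** If $F'$ is nonsingular on the level set, the residual is reduced by a factor $\varepsilon$ within
$$O\big(\kappa^2\log(2\kappa/\varepsilon)\big) \tag{1.3}$$
evaluations. With a simple initialization, $\kappa=O(M/\mu)$, where $M$ bounds $\|F'\|$ on the level set. The method needs to know neither $M$ nor $\mu$.
- **A logarithmic global phase (Theorem 3.6).** Under the hypotheses of [2], and with the same initialization, the superlinear phase begins after $O(n+\kappa^2\log(\kappa(2+H)))$ evaluations. For fixed $\kappa$, the dependence on $H$ drops from linear to logarithmic.

We know of no published bound of the form (1.3) for general symmetric indefinite nonlinear systems.

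Several ingredients have precedents. A difference of two values of $F$ replaces $F'(x)F(x)$ in [9]. The dimer method [5] seeks saddle points by moving two nearby points. Differences of values of a potential, or of its Moreau envelopes, serve as merit functions in [16, 18]. Orthogonalized update directions go back to Gay and Schnabel [3].

Section 2 develops the search. Section 3 states the algorithm and proves the convergence results. Section 4 gives two examples, and Section 5 discusses limitations.

## 2 A Two-Point Search

The gradient of $\frac12\|F\|^2$ contains $F'$, so it can vary arbitrarily fast even when $F'$ is bounded. We use instead

$$\Phi(y,v)=\tfrac12\big(f(y+v)-f(y-v)\big)-\tfrac{\alpha}{2}\|v\|^2,\qquad \alpha>0. \tag{2.1}$$

For large $\alpha$ and $v\approx F(y)/\alpha$, its value is close to $\|F(y)\|^2/(2\alpha)$. Its gradient in $y$ is $\frac12(F(y+v)-F(y-v))$. This contains no Jacobian, and it is nonzero when $v\ne0$ and $F$ is injective.

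Fix $\eta\in(0,1]$ throughout, and put $\theta=\eta^2/100$. Let $x$ be a point with $r=\|F(x)\|>0$, and let $A_0,A_1,\dots$ be symmetric matrices. Start from $y_0=x$ and $v_0=0$, and define

$$S_i=\frac{F(y_i+v_i)+F(y_i-v_i)}2,\qquad G_i=\frac{F(y_i+v_i)-F(y_i-v_i)}2,\qquad e_i=S_i-\alpha v_i .$$

Set $y_{i+1}=y_i+p_i$ and $v_{i+1}=v_i+q_i$, where

$$A_ip_i-\alpha q_i=-e_i,\qquad \eta\alpha p_i+A_iq_i=-G_i. \tag{2.2}$$

This system has a unique solution, since eliminating $q_i$ gives $(A_i^2+\eta\alpha^2I)p_i=-A_ie_i-\alpha G_i$. Let $I_i$ denote the segment from $y_i-v_i$ to $y_i+v_i$.

**Proposition 2.1.** *Suppose that for each $i$ with $\|F(y_i)\|\le(1+\eta)r$,*

$$\|F'(w)-A_i\|\le\theta\alpha\quad\text{whenever}\quad \|F(w)\|\le(1+\eta)r\ \text{ and }\ \|w-y_i\|\le\frac{3r}{\eta\alpha}. \tag{2.3}$$

*Then for every $m\ge1$:*

*(a) $\|F\|<(1+\eta)r$ on $I_m$;*

*(b) $\alpha\|v_m\|\le1.1r$ and $\eta\alpha\|p_{m-1}\|\le1.1r$;*

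*(c) $\sum_{i=1}^m\|G_i\|^2\le2r^2$;*

*(d) $\|F(y_m)\|\le\alpha\|v_m\|+0.1r$.*

*Proof.* Replacing $F$ by $w\mapsto F(rw/\alpha)/r$ and $A_i$ by $A_i/\alpha$, we may assume that $r=\alpha=1$. Write

$$\Phi_i=\Phi(y_i,v_i),\qquad z_i=(\|p_i\|^2+\|q_i\|^2)^{1/2},\qquad P_m=\sum_{i<m}\|p_i\|^2,\qquad Q_m=\sum_{i<m}\|q_i\|^2 .$$

We prove by induction on $m\ge0$ that (a) holds together with

$$\|e_{i+1}\|\le\theta z_i,\qquad \|G_{i+1}+\eta p_i\|\le\theta z_i\qquad(i<m), \tag{2.4}$$

$$\Phi_{i+1}-\Phi_i\le e_i^Tq_i-\eta\|p_i\|^2-\tfrac12\|q_i\|^2+\tfrac\theta2z_i^2\qquad(i<m), \tag{2.5}$$

$$\|v_m\|^2+\eta P_m\le1+7\theta,\qquad P_m+Q_m\le6/\eta . \tag{2.6}$$

The case $m=0$ is clear. Assume the statements for $m$, and drop the index $m$ from $y,v,p,q,z,S,G,e,A$.

*Size of the step.* By (2.6), $\|v\|\le1+0.035\eta$. If $m\ge1$, then (2.4) and (2.6) give $\|e\|\le0.025\eta$. If $m=0$, then $\|S\|=1$. In both cases $\|S\|\le1+0.06\eta$.

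Condition (2.3) applies on $I_m$, so $s\mapsto F(y+sv)-sAv$ is Lipschitz on $[-1,1]$ with constant $\theta\|v\|$. Comparing its two end values, and comparing it with its linear interpolant, we get

$$\|G-Av\|\le\theta\|v\|,\qquad \|F(y+sv)-S-sG\|\le\theta\|v\|\quad(|s|\le1). \tag{2.7}$$

By (2.2), $S=v_{m+1}-Ap$ and $Av_{m+1}=Av-G-\eta p$. Since $A$ is symmetric,

$$\begin{aligned}\|S\|^2&\ge\|v_{m+1}\|^2-2p^TAv_{m+1}\\&\ge\|v_{m+1}\|^2+2\eta\|p\|^2-2\theta\|v\|\|p\|\\&\ge\|v_{m+1}\|^2+\eta\|p\|^2-\theta^2\|v\|^2/\eta .\end{aligned}$$

Hence $\|v_{m+1}\|^2+\eta\|p\|^2\le(1+0.07\eta)^2$. It follows that $\|p\|\le1.07/\eta$ and $\|q\|\le2.2$. The Cauchy–Schwarz inequality also gives

$$\|v_{m+1}\|+\eta\|p\|\le\sqrt{1+\eta}\,(1+0.07\eta)\le1+0.61\eta .$$

*The step stays in the level set.* Fix $s\in[-1,1]$, and put $w=y+sv$ and $d=p+sq$. The segment $[w,w+d]$ lies within distance $3/\eta$ of $y$. By (2.2), $S+sG+Ad=v_{m+1}-s\eta p$. Thus (2.7) yields

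$$\|F(w)+Ad\|+\theta\|d\|\le1+0.61\eta+\theta(\|v\|+\|p\|+\|q\|)<1+\eta .$$

We also have $\|F(w)\|<1+\eta$. If there were a first $t\in(0,1]$ with $\|F(w+td)\|=1+\eta$, then (2.3) and convexity in $t$ would give

$$\|F(w+td)\|\le\|F(w)+tAd\|+t\theta\|d\|<1+\eta,$$

a contradiction. This proves (a) for $m+1$. It also shows that $\|F'-A\|\le\theta$ on all these segments, and in particular on $I_{m+1}$.

*Estimates for one step.* Taking $s=\pm1$, we obtain

$$F(y_{m+1}\pm v_{m+1})=v_{m+1}\mp\eta p+\rho^\pm,\qquad\|\rho^\pm\|\le\theta\|p\pm q\| .$$

Since $\|p+q\|^2+\|p-q\|^2=2z^2$, the half-sum and half-difference of these equations give (2.4) for $i=m$. Taylor expansion of $f$ along the same two segments gives

$$\Phi_{m+1}-\Phi_m\le G^Tp+S^Tq+p^TAq-v^Tq-\tfrac12\|q\|^2+\tfrac\theta2z^2 .$$

As $G+Aq=-\eta p$ and $S-v=e$, this is (2.5) for $i=m$.

*Summation.* Put $P=P_{m+1}$, $Q=Q_{m+1}$ and $u=v_{m+1}$. We have $\Phi_0=0$, $e_0^Tq_0\le\sqrt Q$, and $e_i^Tq_i\le\theta z_{i-1}z_i$ for $1\le i\le m$. Summing (2.5) gives

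$$\Phi_{m+1}\le\sqrt Q-\eta P-\tfrac12Q+\tfrac{3\theta}2(P+Q).$$

On the other hand, integration by parts gives

$$\tfrac12\big(f(y_{m+1}+u)-f(y_{m+1}-u)\big)=S_{m+1}^Tu-\tfrac12\int_{-1}^1s\,u^T\big(F'(y_{m+1}+su)-A\big)u\,ds .$$

Therefore, by (2.4),

$$\Phi_{m+1}\ge\tfrac{1-\theta}2\|u\|^2+e_{m+1}^Tu\ge(\tfrac12-\theta)\|u\|^2-\tfrac\theta2(P+Q).$$

The two bounds on $\Phi_{m+1}$ combine to give

$$(1-2\theta)\|u\|^2+(2\eta-4\theta)P+(1-4\theta)Q\le2\sqrt Q .$$

Hence $Q\le4/(1-4\theta)^2<4.4$. Moreover, $2\sqrt Q-(1-4\theta)Q\le1/(1-4\theta)$ and $2\eta-4\theta\ge\eta$, so

$$\|u\|^2+\eta P\le\frac1{(1-2\theta)(1-4\theta)}\le1+7\theta .$$

This proves (2.6) for $m+1$ and completes the induction.

Part (b) follows from (2.6). By (2.4) and (2.6),

$$\Big(\sum_{i=1}^m\|G_i\|^2\Big)^{1/2}\le\eta\sqrt{P_m}+\theta\sqrt{P_m+Q_m}\le1.1,$$

which gives (c). Finally, (2.7) with $s=0$ gives $\|F(y_m)\|\le\|v_m\|+\|e_m\|+\theta\|v_m\|$, and (d) follows. □

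We now add stopping rules.

**Procedure 2.2. Search from $x$ with parameters $(\alpha,T)$**

For $m=1,\dots,T$, compute $y_m$ and $v_m$ by (2.2), and apply the following tests in order.

1. If $\eta\alpha\|p_{m-1}\|>2r$ or $\|F(y_m)\|>2r$, stop with failure.
2. If $\|F(y_m)\|\le r/2$, stop with success and return $y_m$.

The search also fails if it has not stopped after $T$ steps.

Each step takes at most three values of $F$. Under (2.3), the first test never stops the search.

## 3 A Symmetric Adjoint Broyden Algorithm and Its Convergence Rate

Consecutive updates are grouped into *sweeps* of $n$, and the directions $\sigma$ within a sweep are nonzero and mutually orthogonal. Any such choice is allowed. The one closest to [2] is the component of $(F'(x_{k+1})-B)(x_{k+1}-x_k)$ orthogonal to the earlier directions of the sweep, whenever this component is nonzero. An update then takes at most two evaluations.

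We order the pairs of integers $(l,j)$ with $0\le j\le l$ lexicographically.

**Algorithm 3.1. Symmetric Adjoint Broyden Method with Two-Point Search**

**Step 0.** Choose $x_0$ with $F(x_0)\neq0$, a symmetric matrix $B_0$ and a number $\alpha_0>0$. Set $\gamma=\alpha_0^2/\|F(x_0)\|$, $(l,j)=(0,0)$ and $k=0$.

**Step 1.** Stop if $F(x_k)=0$. If $B_k$ is singular, go to Step 3. Otherwise let $d_k=-B_k^{-1}F(x_k)$.

**Step 2.** If
$$\|F(x_k+d_k)\|\le\tfrac12\|F(x_k)\|-\gamma\|d_k\|^2, \tag{3.1}$$
set $x_{k+1}=x_k+d_k$ and $m_k=1$, and go to Step 4.

**Step 3.** Run Procedure 2.2 from $x_k$ with $A_i\equiv B_0$, $\alpha=2^j\alpha_0$ and $T=4^l$. Let $m_k$ be the number of steps it takes. On success, let $x_{k+1}$ be the returned point. On failure, set $x_{k+1}=x_k$ and replace $(l,j)$ by the next pair.

**Step 4.** Obtain $B_{k+1}$ from $B_k$ by $m_k$ updates (1.2) with $J=F'(x_{k+1})$. Increase $k$ by one and go to Step 1.

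Iteration $k$ takes $O(m_k)$ evaluations. It either leaves the iterate unchanged or reduces the residual by at least one half. In asymptotic statements we suppose that the algorithm does not stop at an exact solution. Define

$$\Omega=\{x:\|F(x)\|\le(1+\eta)\|F(x_0)\|\}.$$

**Assumption 3.1.** The set $\Omega$ is bounded, and each of its points has a neighborhood on which $F$ is injective.

**Assumption 3.2.** The set $\Omega$ is bounded, and $F'$ is nonsingular on $\Omega$.

Assumption 3.2 implies Assumption 3.1. The hypotheses of [2] imply both, because $1+\eta\le e^\eta$. We write $F_k=F(x_k)$ and $J_k=F'(x_k)$, and set

$$\omega=\max_{x\in\Omega}\|F'(x)-B_0\|,\qquad \mu=\min_{x\in\Omega}\sigma_{\min}(F'(x)),$$

where $\sigma_{\min}$ is the smallest singular value. In this section, $C$ denotes positive constants that depend only on $\eta$.

**Lemma 3.2.** *If iterations $h,\dots,k-1$ make at least $2n$ updates in total, then*

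$$\|B_k-J_k\|\le\sum_{i=h}^{k-1}\|J_{i+1}-J_i\| .$$

*Proof.* Let $W_i$ be the product of the projectors used in iteration $i$, with the latest on the left. By (1.2),

$$B_{i+1}-J_{i+1}=W_i\big((B_i-J_i)+(J_i-J_{i+1})\big)W_i^T,\qquad\|W_i\|\le1 .$$

Any $2n$ consecutive updates contain a whole sweep, and the projectors of a sweep have product zero. Thus $W_{k-1}\cdots W_h=0$. Unrolling the recursion proves the claim. □

**Lemma 3.3.** *Let Assumption 3.2 hold, and let $0<\|F(x)\|\le\|F_0\|$. If (2.3) holds and $T\ge13\alpha^2/\mu^2$, then the search from $x$ succeeds.*

*Proof.* Let $W$ be the open ball of radius $(1+\eta)\|F_0\|$ about the origin, and let $U=F^{-1}(W)$. The map $F:U\to W$ is a local diffeomorphism, and it is proper because $\Omega$ is bounded. It is therefore a covering map. Since $W$ is simply connected, $F$ maps each component of $U$ diffeomorphically onto $W$. The inverse has derivative bounded by $1/\mu$ on the convex set $W$. Hence

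$$\|F(a)-F(b)\|\ge\mu\|a-b\|$$

whenever $a$ and $b$ lie in the same component of $U$.

By Proposition 2.1(a), this applies to the ends of $I_m$, so $\|G_m\|\ge\mu\|v_m\|$. If the search fails, then $\|F(y_m)\|>r/2$ for $m=1,\dots,T$. Part (d) gives $\|v_m\|\ge0.4r/\alpha$ for these $m$, and part (c) gives $0.16\,T\mu^2/\alpha^2\le2$. This contradicts the choice of $T$. □

The first theorem gives global and superlinear convergence under weaker hypotheses than those of [2].

**Theorem 3.4.** *Under Assumption 3.1, the sequence $\{x_k\}$ converges to a solution $x^*$ of (1.1). If $F'(x^*)$ is nonsingular, then (3.1) holds for all large $k$ and the convergence is Q-superlinear.*

*Proof.* By compactness, there is $\varrho>0$ such that $F(a)\ne F(b)$ whenever $a,b\in\Omega$ and $0<\|a-b\|\le\varrho$.

Suppose that the residual is halved only finitely often. Then $x_k=x$ for all large $k$, with $r=\|F(x)\|>0$, and every later search fails. Fix $\alpha=2^j\alpha_0$ so large that $\theta\alpha\ge\omega$ and $2.2r/\alpha\le\varrho$. Then (2.3) holds.

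The search with this $\alpha$ is run from $x$ with arbitrarily large $T$. Hence its infinite continuation has $\|F(y_m)\|>r/2$ for all $m$. Proposition 2.1 gives, for $m\ge1$,

$$y_m\pm v_m\in\Omega,\qquad 0.8r/\alpha\le2\|v_m\|\le\varrho,$$

and also $G_m\to0$. A limit point of the pairs $(y_m+v_m,\,y_m-v_m)$ contradicts the choice of $\varrho$. Thus $F_k\to0$.

The solutions are isolated and lie in $\Omega$, so there are finitely many. Surround them by disjoint closed balls. For large $k$, the set $\{x:\|F(x)\|\le2\|F_k\|\}$ lies in the union of these balls. An accepted unit step has length at most $(\|F_k\|/\gamma)^{1/2}$. In a successful search, all points $y_m$ lie in this set, and consecutive ones are at most $2\|F_k\|/(\eta\alpha_0)$ apart. Both lengths tend to zero. The iterates therefore eventually remain in one ball, and they converge to its center $x^*$.

Lemma 3.2 with $h=k-2n$ and the continuity of $F'$ now give $B_k\to F'(x^*)$. If this matrix is nonsingular, then $\|d_k\|=O(\|F_k\|)$ and $\|F(x_k+d_k)\|=o(\|F_k\|)$. So (3.1) eventually holds. Since $\|F(x)\|$ and $\|x-x^*\|$ are comparable near $x^*$, the convergence is Q-superlinear. □

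For instance, the theorem covers $F(x)=x^3-1$ with $x_0=0$, which is a stationary point of $\|F\|^2$. We turn to the main result.

**Theorem 3.5.** *Let Assumption 3.2 hold, and put*

$$\kappa=\Big(1+\frac{\omega}{\alpha_0}\Big)\Big(1+\frac{\alpha_0}{\mu}\Big).$$

*For every $\varepsilon\in(0,1)$, Algorithm 3.1 reaches $\|F_k\|\le\varepsilon\|F_0\|$ within*

$$C\kappa^2\log(2\kappa/\varepsilon)$$

*evaluations. Moreover, $m_k\le C\kappa^2$ for all $k$.*

*Proof.* Let $j_*\ge0$ be the least integer such that $\alpha_*=2^{j_*}\alpha_0$ satisfies $\theta\alpha_*\ge\omega$. Let $l_*\ge j_*$ be the least integer with $4^{l_*}\ge13\alpha_*^2/\mu^2$. Then

$$2^{j_*}\le\frac2\theta\Big(1+\frac\omega{\alpha_0}\Big),\qquad 4^{l_*}\le\max\{4^{j_*},\,52\alpha_*^2/\mu^2\}\le C\kappa^2 .$$

Since $\|F_k\|\le\|F_0\|$, condition (2.3) holds with $\alpha=\alpha_*$ at every iterate. By Lemma 3.3, a search with the pair $(l_*,j_*)$ always succeeds. The algorithm therefore never passes this pair, and $m_k\le4^{l_*}$.

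Each pair fails at most once. So the sum of $m_k$ over the failed iterations is at most

$$\sum_{l=0}^{l_*}(l+1)4^l\le C\kappa^2\log(2\kappa).$$

Every other iteration halves the residual. At most $\lceil\log_2(1/\varepsilon)\rceil$ of these are needed, and each takes at most $C\kappa^2$ evaluations. □

If $\mu\le\alpha_0\le\mu+\omega$, then $\kappa\le2+3\omega/\mu$. Two initializations ensure this without knowledge of $\mu$ or $\omega$.

(A) Take $B_0=0$ and $\alpha_0=\|F'(x_0)u\|$ for any unit vector $u$. Then $\omega=M:=\max_\Omega\|F'\|$ and $\kappa\le5M/\mu$. The whole evaluation count is independent of $n$.

(B) Take $B_0=F'(x_0)$ and $\alpha_0=\sigma_{\min}(B_0)$, at the cost of $n$ evaluations. Then $\omega$ measures only the variation of $F'$ on $\Omega$, however large $\|F'\|$ may be.

Under the hypotheses of [2], we can also bound the start and the speed of the superlinear phase.

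**Theorem 3.6.** *Let Assumption 3.2 hold, let $F'$ be $L$-Lipschitz on $\Omega$, and let $\alpha_0\ge\mu$, as in (A) and (B). Put $H=L\|F_0\|/\mu^2$. After at most*

$$N_0=C\big(n+\kappa^2\log(\kappa(2+H))\big)$$

*evaluations, every iteration takes the unit step and makes one update. For $0<\varepsilon\le e^{-e}$, the algorithm reaches $\|F_k\|\le\varepsilon\|F_0\|$ within*

$$N_0+C\,\frac{n\log\log(1/\varepsilon)}{\log(n+1)}$$

*evaluations.*

*Proof.* Put $t_k=\|F_k\|/\|F_0\|$. An accepted unit step has length at most $\sqrt{t_k}\,\|F_0\|/\alpha_0$. A successful search moves the iterate by at most $2m_kt_k\|F_0\|/(\eta\alpha_0)$. Each nonzero step halves $t_k$, so Theorem 3.5 gives

$$\sum_{i\ge h}\|x_{i+1}-x_i\|\le C\kappa^2\sqrt{t_h}\,\|F_0\|/\mu .$$

Suppose that iterations $h,\dots,k-1$ make at least $2n$ updates. By Lemma 3.2,

$$\|B_k-J_k\|\le C\kappa^2H\sqrt{t_h}\,\mu .$$

Let $\Gamma=C_1\kappa^2(1+H)$, where $C_1\ge1$ is a sufficiently large constant depending only on $\eta$. Suppose also that $t_h\le(2\Gamma)^{-4}$. Then $\|B_k-J_k\|\le\mu/2$, so $B_k$ is nonsingular and $\|d_k\|\le2\|F_k\|/\mu$. Using $\alpha_0\le\kappa\mu$, we obtain

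$$\begin{aligned}\|F_k+J_kd_k\|+(\tfrac L2+\gamma)\|d_k\|^2&\le\big(C\kappa^2H\sqrt{t_h}+2Ht_k+4\kappa^2t_k\big)\|F_k\|\\&\le\Gamma\sqrt{t_h}\,\|F_k\|\le\tfrac12t_h^{1/4}\|F_k\| .\end{aligned}$$

For $s\in[0,1]$, as long as the segment from $x_k$ to $x_k+sd_k$ lies in $\Omega$, we have

$$\|F(x_k+sd_k)\|\le\|F_k+sJ_kd_k\|+\tfrac L2s^2\|d_k\|^2\le\|F_k\|,$$

where the last step uses convexity in $s$. So the segment cannot reach the boundary of $\Omega$, and the estimate holds at $s=1$. Hence (3.1) holds and

$$t_{k+1}\le t_h^{1/4}t_k. \tag{3.2}$$

By Theorem 3.5, the first index $h_0$ with $t_{h_0}\le(2\Gamma)^{-4}$ is reached within $C\kappa^2\log(\kappa(2+H))$ evaluations. The iterations containing the next $2n$ updates take at most $C(n+\kappa^2)$ more. This proves the first claim.

For any $h\ge h_0$, apply (3.2) with $k=h+2n,\dots,h+4n-1$. This gives $t_{h+4n}\le t_h^{1+n/2}$. Since $t_{h_0}\le e^{-1}$, the accuracy $\varepsilon$ is reached after $\lceil\log\log(1/\varepsilon)/\log(1+n/2)\rceil$ blocks of $4n$ iterations. The cost of rounding up is absorbed in $N_0$. □

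The search can also be used with current Jacobians in place of $B_0$.

**Corollary 3.7.** *Let Assumption 3.2 hold, and suppose that $\|F'(a)-F'(b)\|\le L_\nu\|a-b\|^\nu$ on $\Omega$, where $\nu\in[0,1]$ and $L_\nu>0$. Let $0<r=\|F(x)\|\le\|F_0\|$, and put $H_\nu=L_\nu r^\nu/\mu^{1+\nu}$. With*

$$A_i=F'(y_i),\qquad\alpha=\big(L_\nu(3r/\eta)^\nu/\theta\big)^{1/(1+\nu)},$$

*the search from $x$ halves the residual within $1+CH_\nu^{2/(1+\nu)}$ steps.*

*Proof.* This choice gives $L_\nu(3r/(\eta\alpha))^\nu=\theta\alpha$, so (2.3) holds. Apply Lemma 3.3. □

For comparison, the usual estimate along the Newton direction $d$ is $\|F(x+td)\|\le(1-t+H_\nu t^{1+\nu})r$. For large $H_\nu$, it gives order $H_\nu^{1/\nu}$ damped steps per halving. Corollary 3.7 has the same exponent at $\nu=1$ and a smaller one for every $\nu<1$, and its exponent stays finite at $\nu=0$.

## 4 Two Examples

We show that Theorem 3.5 depends on both the new search and the symmetry of $F'$. The examples use rotations that vary slowly on a logarithmic scale, as in John [7]. The second also uses the familiar stagnation of Krylov methods on orthogonal matrices [13].

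Let $X$ be a finite set, and choose $\rho>0$ so that the closed balls of radius $\rho$ about its points are disjoint. Let $\psi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $c\in X$ and $\delta\in(0,1)$, put

$$\chi_c(x)=\psi\big(\delta\log(\rho/\|x-c\|)\big),\qquad\chi_c(c)=1 .$$

This function is smooth, equals $1$ near $c$, and vanishes outside the ball about $c$. Its derivatives of order $i=1,2$ are $O(\delta\|x-c\|^{-i})$.

We say that a deterministic method is *of Newton type* if every point it evaluates after $x_0$ has the form

$$x-t\big(F'(x)^2+\lambda I\big)^{-1}F'(x)F(x),\qquad t,\lambda\ge0,$$

where $x$ is an earlier point. This covers damped Newton and Levenberg–Marquardt methods with any deterministic rule for their parameters.

**Proposition 4.1.** *Let $\tau\in(0,1)$.*

*(a) For every $N$ and every method of Newton type, there is a smooth symmetric system on $R^2$, with all singular values of $F'$ in $[1-\tau,1+\tau]$, on which the first $N$ points evaluated from $x_0=(1,0)^T$ have residual at least $\|F(x_0)\|$. The same holds for the algorithm of [2] with $B_0=F'(x_0)$.*

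*(b) Let $n\ge2$. For every deterministic method that uses $F$ and $F'$, there is a smooth system on $R^n$, not necessarily symmetric, with all singular values of $F'$ in $[1-\tau,1+\tau]$, on which the first $n-1$ points evaluated after $x_0=0$ have residual at least $\|F(x_0)\|$.*

*Proof.* (a) Let

$$D(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad D=D(0).$$

Answer every query with $F(x)=Dx$ and $F'(x)=-D$. A method of Newton type then produces only points $sx_0$ with $s\ge1$. The same is true of the algorithm of [2], whose matrices remain equal to $-D$.

Let $X$ consist of $x_0$ and the first $N$ points, and let $F$ be the gradient of

$$f(x)=\tfrac12x^TDx+\tfrac12\sum_{c\in X}(x-c)^T\big(D(\pi\chi_c(x))-D\big)(x-c).$$

This map agrees with all the answers. Its Jacobian is everywhere within $O(\delta)$ of an orthogonal matrix $D(\phi)$. It suffices to take $\delta$ small.

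(b) Fix a unit vector $b$. Answer every query with $F(x)=Ux-b$ and $F'(x)=I$. Here $U$ is built step by step as a linear isometry from the span of the queried points into $b^\perp$. This is possible for $n-1$ points, and all their residuals are at least $1$.

The span is a proper subspace, so $U$ extends to a rotation $e^K$ with $K$ skew-symmetric. Let $X$ be the set of queried points, including $0$. On the ball about $c\in X$, define

$$F(x)=Uc-b+e^{(1-\chi_c(x))K}(x-c),$$

and put $F(x)=Ux-b$ elsewhere. This smooth map agrees with all the answers, and its Jacobian is everywhere within $O(\delta\|K\|)$ of an orthogonal matrix. Again it suffices to take $\delta$ small. □

The systems in (a) satisfy all the hypotheses of [2]. For $\tau\le1/2$, Algorithm 3.1 with initialization (A) halves their residual in a number of evaluations that depends only on $\eta$.

## 5 Final Remarks

For symmetric systems with a nonsingular Jacobian on a bounded level set, Algorithm 3.1 has a global linear rate governed by a condition number alone, and it retains superlinear convergence. By Proposition 4.1, the original algorithm has no such rate, and without symmetry no deterministic method has one that is independent of the dimension.

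We have not shown that the exponent $2$ of $\kappa$ is optimal. For linear symmetric indefinite systems in high dimension, the optimal order is $\kappa\log(1/\varepsilon)$ [8, 14], and we do not know whether it can be attained in the nonlinear case. The logarithmic term in Theorem 3.6 improves on the $O(H)$ bound when $H$ is large compared with $\kappa^2\log(2\kappa)$. For smaller $H$, the Jacobian version in Corollary 3.7 matches that bound. Our estimates count evaluations and not linear algebra, the constants have not been optimized, and we report no numerical experiments.

## References

[1] J. Abernethy, K.A. Lai and A. Wibisono, Last-iterate convergence rates for min-max optimization: convergence of Hamiltonian gradient descent and consensus optimization, in: *Algorithmic Learning Theory*, 2021.

[2] H.P. Cao and D.H. Li, Adjoint Broyden methods for symmetric nonlinear equations, *Pac. J. Optim.* 13 (2017) 645–663.

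[3] D.M. Gay and R.B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, in: *Nonlinear Programming 3*, Academic Press, 1978.

[4] A. Griewank, S. Schlenkrich and A. Walther, Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps, *Optim. Methods Softw.* 23 (2008).

[5] G. Henkelman and H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, *J. Chem. Phys.* 111 (1999) 7010–7022.

[6] R. Jiang and A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, arXiv:2410.02626.

[7] F. John, Rotation and strain, *Comm. Pure Appl. Math.* 14 (1961) 391–413.

[8] J. Liesen and Z. Strakoš, *Krylov Subspace Methods: Principles and Analysis*, Oxford University Press, 2013.

[9] D.H. Li and M. Fukushima, A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.* 37 (1999) 152–172.

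[10] D. Lin, H. Ye and Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974.

[11] C. Liu, L. Luo and J.C.S. Lui, An enhanced Levenberg–Marquardt method via Gram reduction, arXiv:2412.08561.

[12] N. Marumo, T. Okuno and A. Takeda, Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence, arXiv:2204.12016.

[13] N.M. Nachtigal, S.C. Reddy and L.N. Trefethen, How fast are nonsymmetric matrix iterations?, *SIAM J. Matrix Anal. Appl.* 13 (1992) 778–795.

[14] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[15] Yu. Nesterov, Modified Gauss–Newton scheme with worst case guarantees for global performance, *Optim. Methods Softw.* 22 (2007) 469–483.

[16] A. Raghunathan, A. Cherian and D. Jha, Game theoretic optimization via gradient-based Nikaido–Isoda function, in: *International Conference on Machine Learning*, 2019.

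[17] S. Schlenkrich, A. Griewank and A. Walther, On the local convergence of adjoint Broyden methods, *Math. Program.* 121 (2010) 221–247.

[18] K. Sun and X.A. Sun, Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing, *INFORMS J. Optim.* 5 (2023).

[19] N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
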